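# A Short Proof of the Reduction of Balanced Flows to Lexicographically Optimal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiyama proved that, in a network with one sink and with source weights at least one, a balanced flow can be obtained from a lexicographically optimal flow after an arc of suitable capacity is added from each source to the sink. His proof rests on Fujishige's theorem on lexicographically optimal bases of polymatroids. In this note, we derive Kamiyama's theorem directly from the definitions, by moving two flows toward each other along a single path.

*Keywords:* balanced flow, lexicographically optimal flow, exchange argument

## 1. Introduction

A balanced flow is a maximum flow whose vector of unused source capacities has the least Euclidean norm. Devanur, Papadimitriou, Saberi, and Vazirani [1] introduced these flows to compute equilibria of linear Fisher markets, and they were later applied to linear Arrow–Debreu markets [2]. For the equality networks that arise in these markets, Darwish and Mehlhorn [3] computed a balanced flow by means of parametric maximum flow [4]. Kamiyama [5] then reduced a weighted version of the problem, in more general networks, to the lexicographically optimal flow problem of Megiddo [6].

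The difficulty in this reduction is to pass from a lexicographic objective to a quadratic one. In [5], this step is supplied by a theorem of Fujishige [7], after which a short calculation remains. To use that theorem, one needs to know that the vectors of source values of the maximum flows are the bases of a polymatroid. Its standard treatments then describe the optimal base by a chain of tight sets (see [7], [8, Proposition 31], and [9, Theorems 2.4 and 3.3]).

In this note, we give a self-contained proof of Kamiyama's theorem in its original generality. We compare an arbitrary flow with a balanced flow, extended to the enlarged network. If their source values differ, then one path on which the two flows disagree improves the first flow lexicographically. The proof uses no submodularity, no chain of tight sets, and no max-flow min-cut theorem. Its only outside ingredient is that a continuous function attains its extrema on a non-empty compact set.

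The theorem and the reduction are Kamiyama's, and our tools are classical. The path is found by the usual reachability argument of flow theory [10]. Moving two flows in opposite directions along it is the flow version of the simultaneous exchange property of base polyhedra (see [11]). Testing optimality by small transfers between two coordinates appears in [1, 7] and in Hajek's work on load balancing [12]. Our contribution is the observation that one such exchange can replace all the polymatroid theory on which [5] depends.

## 2. Preliminaries

For a real-valued function $\xi$ on a finite set and a subset $X$ of that set, $\xi(X)$ stands for $\sum_{u\in X}\xi(u)$. For real sequences $x,y$ of equal length, $x>_{\rm lex}y$ means that $x\neq y$ and that $x$ has the larger entry at the first position where they differ. We write $x\ge_{\rm lex}y$ to allow equality.

A *network* $N=(D,c)$ consists of a finite directed graph $D=(V,A)$ and capacities $c\colon A\to\mathbb{Q}_{\ge0}$. It comes with a non-empty set $S\subseteq V$ of *sources* and a *sink* $t\in V\setminus S$. No arc enters a source, and no arc leaves $t$. Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs leaving and entering a vertex $v$. For $f\colon A\to\mathbb{R}$, put
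$$\partial f(v):=f(\delta^+(v))-f(\delta^-(v)).$$
For $X\subseteq V$, the arcs inside $X$ cancel in $\partial f(X)$. Hence $\partial f(X)$ is the sum of $f$ over the arcs leaving $X$ minus its sum over the arcs entering $X$.

We call $f$ a *feasible flow* if $0\le f\le c$ and $\partial f$ vanishes outside $S\cup\{t\}$. The restriction of $\partial f$ to $S$ is denoted by $\mathrm{val}_f$. A *maximum flow* is a feasible flow that maximizes $\mathrm{val}_f(S)$. The feasible flows form a non-empty compact subset of $\mathbb{R}^A$, and therefore so do the maximum flows.

## 3. Balanced Flows

We use the formulation of [5]. An instance $I=(N,\omega,e)$ of the *balanced flow problem* is given by a network $N$, rational weights $\omega(v)\ge1$, and rational source capacities $e(v)\ge0$, where $v\in S$. The graph has no loops, no parallel arcs, and no arcs from $S$ to $t$. Exactly one arc leaves each source $v$, and its capacity is $e(v)$.

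For a feasible flow $f$ in $N$, put
$$\Phi(f):=\sum_{v\in S}\frac{(e(v)-\mathrm{val}_f(v))^2}{\omega(v)}.$$
An optimal solution of $I$, or a *balanced flow*, is a maximum flow that minimizes $\sqrt{\Phi}$, equivalently $\Phi$, among the maximum flows. One exists by compactness.

The problem studied in [1, 3] is the case of an equality network with all weights equal to one.

## 4. Lexicographically Optimal Flows

An instance of the *lexicographically optimal flow problem* is given by a network and positive rational weights $\omega$ on its sources. For a feasible flow $h$, define the *level* of a source $v$ by
$$\lambda_h(v):=\frac{\mathrm{val}_h(v)}{\omega(v)},$$
and let $\mathbf v(h)$ list the $|S|$ levels in non-decreasing order. An optimal solution, or a *lexicographically optimal flow*, is a feasible flow $f$ with $\mathbf v(f)\ge_{\rm lex}\mathbf v(h)$ for every maximum flow $h$. As in [5], the definition does not require $f$ itself to be a maximum flow.

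The $i$th entry of $\mathbf v(h)$ equals $\min_{X\subseteq S,\,|X|=i}\max_{v\in X}\lambda_h(v)$, so it is continuous in $h$. Maximize the first entry over the feasible flows, then the second over the compact set of maximizers, and so on. This shows that the set $\{\mathbf v(h)\mid h\text{ is a feasible flow}\}$ has a lexicographically greatest element.

Gallo, Grigoriadis, and Tarjan [4, Section 4.1] showed how to find a lexicographically optimal flow in $O(nm\log(n^2/m))$ time in a network with $n$ vertices and $m$ arcs. We use their result only for the final remark on running time.

## 5. Main Result

Let $I=(N,\omega,e)$ be an instance of the balanced flow problem, and put $M:=\max_{v\in S}e(v)$. Following [5], we obtain a network $N'$ from $N$ by adding, for each source $v$, a *new arc* from $v$ to $t$ of capacity
$$\omega(v)M-e(v).$$
This capacity is non-negative because $\omega(v)\ge1$. Let $I':=(N',\omega)$ be the resulting instance of the lexicographically optimal flow problem. The letter $A$ continues to denote the arc set of $N$.

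**Theorem 1** (Kamiyama [5]). *For every optimal solution $f'$ of $I'$, the restriction $f'|_A$ is an optimal solution of $I$.*

*Proof.* The new arcs occur in no conservation constraint, so their flows can be chosen independently of all other arcs. Thus a feasible flow $h$ in $N'$ is maximum if and only if $h|_A$ is maximum in $N$ and $h$ saturates every new arc. In that case $\mathrm{val}_h(v)=\mathrm{val}_{h|_A}(v)+\omega(v)M-e(v)$ for every source $v$, and so
$$\Phi(h|_A)=\sum_{v\in S}\omega(v)\bigl(M-\lambda_h(v)\bigr)^2. \tag{1}$$
Fix an optimal solution of $I$, and extend it to a flow $g$ in $N'$ by saturating the new arcs. Then $g$ is a maximum flow in $N'$, and it minimizes (1) among such flows.

**Claim.** *If $h$ is a feasible flow in $N'$ with $\mathrm{val}_h\neq\mathrm{val}_g$, then some feasible flow $h^*$ in $N'$ satisfies $\mathbf v(h^*)>_{\rm lex}\mathbf v(h)$.*

Since $\mathrm{val}_h(S)\le\mathrm{val}_g(S)$, there is a source $u$ with $\partial h(u)<\partial g(u)$. Form an auxiliary graph from the arcs $a$ of $N'$ by keeping $a$ if $h(a)<g(a)$, reversing it if $h(a)>g(a)$, and deleting it otherwise. Let $X$ be the set of vertices reachable from $u$ in this graph. Then $h\ge g$ on the arcs of $N'$ leaving $X$, and $h\le g$ on those entering $X$. Hence $\partial h(X)\ge\partial g(X)$. Since $u\in X$, some other vertex $w\in X$ satisfies $\partial h(w)>\partial g(w)$. By conservation, $w\in S\cup\{t\}$.

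Take a simple path from $u$ to $w$ in the auxiliary graph. Define $\pi(a):=1$ if the path uses $a$, $\pi(a):=-1$ if it uses the reversal of $a$, and $\pi(a):=0$ otherwise. Then $\partial\pi$ is $1$ at $u$, $-1$ at $w$, and $0$ elsewhere. For all sufficiently small $\varepsilon>0$, the functions
$$h^*:=h+\varepsilon\pi\qquad\text{and}\qquad g^*:=g-\varepsilon\pi$$
lie between $h$ and $g$ on every arc. Thus both are feasible flows.

If $w=t$, then passing from $h$ to $h^*$ raises the level of $u$ and changes no other level.

If $w\in S$, then $g^*$ is a maximum flow. By the choice of $g$ and by (1),
$$0\le\Phi(g^*|_A)-\Phi(g|_A)=2\varepsilon\bigl(\lambda_g(w)-\lambda_g(u)\bigr)+\frac{\varepsilon^2}{\omega(u)}+\frac{\varepsilon^2}{\omega(w)}.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the middle inequality in
$$\lambda_h(u)<\lambda_g(u)\le\lambda_g(w)<\lambda_h(w).$$
The outer inequalities hold by the choice of $u$ and $w$. Hence, for small $\varepsilon$, passing from $h$ to $h^*$ raises the level of $u$, keeps the level of $w$ strictly above $\lambda_h(u)$, and changes no other level.

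In both cases, $\mathbf v(h^*)$ has the same entries below $\lambda_h(u)$ as $\mathbf v(h)$, and one fewer entry equal to $\lambda_h(u)$. Therefore $\mathbf v(h^*)>_{\rm lex}\mathbf v(h)$, which proves the claim.

Now let $z$ be the lexicographically greatest value of $\mathbf v$ on the feasible flows in $N'$ (see Section 4). By the claim, every feasible flow $h$ with $\mathbf v(h)=z$ satisfies $\mathrm{val}_h=\mathrm{val}_g$. In particular, $\mathbf v(g)=z$. Since $g$ is a maximum flow, the optimality of $f'$ gives $\mathbf v(f')\ge_{\rm lex}z$. Thus $\mathbf v(f')=z$, and so $\mathrm{val}_{f'}=\mathrm{val}_g$. It follows that $f'$ is maximum in $N'$, that $f'|_A$ is maximum in $N$, and, by (1), that $\Phi(f'|_A)=\Phi(g|_A)$. Hence $f'|_A$ is an optimal solution of $I$. $\square$

The equality $\mathbf v(g)=z$ also gives the converse: saturating the new arcs turns every optimal solution of $I$ into an optimal solution of $I'$.

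Finally, suppose that $N$ has $n$ vertices and $m$ arcs. Every source has an outgoing arc, so $N'$ has $n$ vertices and between $m$ and $2m$ arcs. Theorem 1 and the algorithm of [4] therefore recover the $O(nm\log(n^2/m))$ bound of [5] for the balanced flow problem.
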